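# The exact deterministic complexity of alternating contractions, with applications to general variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal H$ be a real Hilbert space. Inverse and general variational inequalities lead to equations $G(x)=K(x)$ in which $I-G$ is a contraction with coefficient $p<1$ and $K\circ G^{-1}$ is $q$-Lipschitz, $q\le1$. Alternating contraction methods solve them by placing an inner loop for $G^{-1}$ inside an outer loop. We determine the best worst-case accuracy, including the constant, for every sequence $m_1,\dots,m_n$ of inner loop lengths.

For $q<1$, the optimal error in $G(x^*)$, relative to the initial error, is
$$q\prod_{j=1}^n\frac{p^{m_j}+q}{1+p^{m_j}q}.$$
We also find the optimal residual for all $q\le1$, assuming solvability when $q=1$. Explicit algorithms attain these values for nonlinear mappings, and in infinite dimensions no deterministic method does better. In particular, a single inner step gives the linear rate $(p+q)/(1+pq)$ for all $p,q<1$. For general variational inequalities governed by a Lipschitz, strongly monotone $g$ and an operator that is Lipschitz and strongly monotone relative to $g$, we deduce that the product of the two condition numbers determines the order of the complexity.

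**MSC:** 47J20; 47H09; 65K15; 90C60

**Keywords:** General variational inequality; Inverse variational inequality; Coincidence point; Inner–outer iteration; Oracle complexity

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Given $F,g:\mathcal H\to\mathcal H$, the general variational inequality $\mathrm{GVI}(C,F,g)$ of Noor [12] asks for $x^*$ with
$$g(x^*)\in C,\qquad\langle F(x^*),v-g(x^*)\rangle\ge0,\quad\forall v\in C.\tag{1}$$
It is a classical variational inequality when $g=I$ and an inverse variational inequality when $F=I$.

For any $\mu>0$, problem (1) is equivalent to $g(x)=P_C(g(x)-\mu F(x))$, which is a coincidence equation $G(x)=K(x)$. We study such equations under the assumptions
$$\|(x-G(x))-(x'-G(x'))\|\le p\|x-x'\|,\tag{2}$$
$$\|K(x)-K(x')\|\le q\|G(x)-G(x')\|,\tag{3}$$
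for all $x,x'$, where $0\le p<1$ and $0<q\le1$. Section 3 derives them from monotonicity and Lipschitz continuity.

We first recall the available methods. The explicit iteration $x_{n+1}=x_n-G(x_n)+K(x_n)$ underlies the results of Noor [12] and of Luo and Yang [10], which impose smallness conditions on the constants. Some such condition is needed: for $G=(1+p)I$ and $K=-qG$, each step multiplies the error by $-(p+q+pq)$. Implicit methods [1, 5, 6] avoid this restriction by inverting a nonlinear mapping, exactly or approximately, at every step.

He and Dong [7] showed that the conditions of [10] are unnecessary for strongly monotone Lipschitz inverse variational inequalities. Their alternating contraction projection method approximates $G^{-1}(y)$ by the warm-started iteration
$$x\ \longleftarrow\ x-G(x)+y,\tag{4}$$
stops at a tolerance $\varepsilon_n\to0$, and then changes the target $y$ by a projection step. In their experiments the inner loops were very short. This raises two questions. How long must the inner loops be? What is the best accuracy that any way of combining the two contractions can guarantee?

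Exact answers are known when $p=0$, that is, when there is nothing to invert. Lieder [9] and Kim [8] obtained the following bound for $q=1$. Park and Ryu extended it to $q<1$ and proved it optimal.

**Lemma 1.1** ([13]) *Let $K$ be $q$-Lipschitz, $q\le1$, with a fixed point $x^*$. From $n$ evaluations of $K$ one can compute $x_n$ with*
$$\|x_n-K(x_n)\|\le\frac{(1+q)q^n}{1+q+\dots+q^n}\|x_0-x^*\|.$$
*In sufficiently high dimension, no deterministic method guarantees a smaller constant.*

Inexact versions of this method [2, 4] use decreasing tolerances and lose logarithmic factors. Optimal orders without such factors are known in special cases [17], and optimized inexact proximal methods are known for convex minimization [3]. To our knowledge, the exact complexity of (2)–(3) has not been determined for any $p>0$.

In this paper we determine it. An *inner call* returns $G(x)$, and an *outer call* returns both $G(x)$ and $K(x)$. Number the outer calls of a run $0,\dots,n$, and let $m_j\ge1$ count the calls after outer call $j-1$, up to and including outer call $j$. We call $(m_1,\dots,m_n)$ the *schedule* of the run. With $p_j=p^{m_j}$, put
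$$\rho_j=\frac{p_j+q}{1+p_jq},\qquad\Pi_n=\prod_{j=1}^n\rho_j,\qquad
E_n=\begin{cases}\dfrac{(1-q^2)\Pi_n}{1-q\Pi_n},&q<1,\\[3mm]2\Big(1+\displaystyle\sum_{j=1}^n\frac{1-p_j}{1+p_j}\Big)^{-1},&q=1.\end{cases}\tag{5}$$
For a starting point $x_0$ and a coincidence point $x^*$, write
$$u^*=G(x^*),\qquad R=\|G(x_0)-u^*\|.$$
Under (2) and (3), we prove the following.

- For $q<1$ and any schedule, Algorithm 4.1 approximates $u^*$ with error at most $q\Pi_nR$.
- For $q\le1$ and any schedule, Algorithm 5.1 finds $x_n$ with $\|G(x_n)-K(x_n)\|\le E_nR$.
- If $\dim\mathcal H=\infty$, no deterministic method improves either bound, even if it chooses its schedule adaptively (Theorem 6.1).

Lemma 1.1 is the case $p=0$ of the residual statements. As consequences, inner loops of equal length are optimal (Corollary 6.1), and the condition numbers of the inner and outer problems necessarily multiply for general variational inequalities (Theorem 7.1).

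Three ideas come from earlier work. Correcting the target by means of an exactly known point of the graph is the device of Solodov and Svaiter [14]. Comparing all iterates with the last one is taken from the dual Halpern method of Yoon et al. [16], to which Algorithm 5.1 reduces when $p=0$ and $q=1$. The lower bound uses the resisting oracle technique [11].

## 2 Preliminaries

We use the following notation:

(i) $p\oplus q=(p+q)/(1+pq)$ and $\nu=1-q^2$;

(ii) $\Delta G=G(x)-G(x')$, and an inequality containing $\Delta$ is meant for all $x,x'$;

(iii) $J$ is the quadratic form on $\mathcal H\times\mathcal H$ given by
$$J(a,b)=q^2\|a\|^2-\|a-b\|^2=2\langle a,b\rangle-\|b\|^2-\nu\|a\|^2.$$

Thus (3) says that
$$J(\Delta G,\Delta G-\Delta K)\ge0.\tag{6}$$
Expanding the square also gives
$$\nu J(a,b)=q^2\|b\|^2-\|\nu a-b\|^2.\tag{7}$$

**Lemma 2.1** *Assume (2) and let $x^+=x-G(x)+y$. Then $\|G(x^+)-y\|\le p\|G(x)-y\|$.*

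*Proof* We have $G(x^+)-y=(x-G(x))-(x^+-G(x^+))$ and $x-x^+=G(x)-y$. □

Both algorithms rest on the next inequality.

**Lemma 2.2** *Let $p,p'\in[0,1)$, $q\in(0,1]$, and*
$$\beta=(p\oplus q)(p'\oplus q),\qquad\gamma=\frac{1-pp'}{(1+pq)(1+p'q)}.$$
*Then $1-\beta=\nu\gamma$. If $\|e\|\le p\|d\|$, then for every $w\in\mathcal H$,*
$$(1+p'q)\|\beta e-\gamma w\|^2\le\beta\|e\|^2+\gamma\|w\|^2+\beta pq\|d\|^2.\tag{8}$$

*Proof* The first claim follows from
$$(1+pq)(1+p'q)-(p+q)(p'+q)=\nu(1-pp').$$
Moreover,
$$\frac{\beta p}{p+q}+\gamma=\frac{p(p'+q)+1-pp'}{(1+pq)(1+p'q)}=\frac1{1+p'q}.$$
If $p=0$, then $e=0$ and (8) is an equality. If $p>0$, the Cauchy–Schwarz inequality gives
$$(\beta\|e\|+\gamma\|w\|)^2\le\Big(\frac{\beta p}{p+q}+\gamma\Big)\Big(\beta\Big(1+\frac qp\Big)\|e\|^2+\gamma\|w\|^2\Big).$$
Since $(q/p)\|e\|^2\le pq\|d\|^2$, inequality (8) follows. □

## 3 Reduction to coincidence equations

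The facts in this section are standard. The first is a form of Goebel's coincidence theorem [5].

**Lemma 3.1** *Condition (2) implies that $G$ is bijective and $G^{-1}$ is $(1-p)^{-1}$-Lipschitz. If $G$ is bijective and (3) holds with $q<1$, then there is exactly one coincidence point.*

*Proof* Apply Banach's principle to $I-G+y$ and to $K\circ G^{-1}$. The Lipschitz bound follows from (2) and the triangle inequality. □

For problem (1), we assume that $F$ is monotone and Lipschitz relative to $g$:
$$\langle\Delta F,\Delta g\rangle\ge\sigma\|\Delta g\|^2,\qquad\|\Delta F\|\le M\|\Delta g\|,\tag{9}$$
where $M>0$ and $0\le\sigma\le M$.

**Lemma 3.2** *Assume (9) and let $\mu>0$. The solutions of (1) are the coincidence points of either of the following pairs, and (3) holds with the indicated constant:*
$$G=g,\qquad K=P_C(g-\mu F),\qquad q^2=1-2\mu\sigma+\mu^2M^2;\tag{10}$$
$$G=g+\mu F,\qquad K=(2P_C-I)(g-\mu F),\qquad q^2=\frac{1-2\mu\sigma+\mu^2M^2}{1+2\mu\sigma+\mu^2M^2}.\tag{11}$$

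*Proof* In both cases $G-K$ is a positive multiple of $g-P_C(g-\mu F)$. Since $P_C$ and $2P_C-I$ are nonexpansive, $\|\Delta K\|\le\|\Delta g-\mu\Delta F\|$. Expanding the square gives (10). For (11), expand $\|\Delta g\pm\mu\Delta F\|^2$ and use
$$\langle\Delta F,\Delta g\rangle\ge\frac{\sigma}{1+\mu^2M^2}\big(\|\Delta g\|^2+\mu^2\|\Delta F\|^2\big).\qquad\square$$

Multiplying $G$ and $K$ by the same positive number preserves (3). If $g$ is $\eta$-strongly monotone and $L$-Lipschitz, then $(\eta/L^2)g$ satisfies (2) with $p^2=1-\eta^2/L^2$. The pair (11) corresponds to the implicit method of [6].

## 4 An alternating contraction method with optimal error

We allow an arbitrary inner solver. Fix numbers $p_1,p_2,\ldots\in[0,1)$. Given $x_{n-1}$ and a target $y_n$, the solver must return $x_n$ with
$$\|G(x_n)-y_n\|\le p_n\|G(x_{n-1})-y_n\|.\tag{12}$$
Under (2), Lemma 2.1 shows that $m_n$ steps of (4) from $x_{n-1}$ achieve this with $p_n=p^{m_n}$. Since $G(x_{n-1})$ is known, these steps and the outer call at $x_n$ take $m_n$ calls in all.

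Put $p_0=0$, define $\rho_n,\Pi_n,E_n$ by (5), and set
$$\beta_n=\rho_n\rho_{n+1},\qquad\gamma_n=\frac{1-p_np_{n+1}}{(1+p_nq)(1+p_{n+1}q)}.$$
In this section and the next we write
$$u_n=G(x_n),\quad r_n=G(x_n)-K(x_n),\quad e_n=y_n-u_n,\quad d_n=y_n-u_{n-1},$$
with $d_0=0$. Then (12) reads $\|e_n\|\le p_n\|d_n\|$.

**Algorithm 4.1**

*Step 1:* Choose $x_0$, and put $y_0=G(x_0)$ and $n=0$.

*Step 2:* Evaluate $u_n$ and $r_n$. Form the next target and the current estimate of $u^*$:
$$y_{n+1}=u_n+\beta_ne_n-\gamma_nr_n,\qquad\hat u_n=u_n+q\rho_ne_n-\frac{r_n}{1+p_nq}.$$

*Step 3:* Increase $n$ by one, compute $x_n$ satisfying (12), and go to Step 2.

**Theorem 4.1** *Suppose that (3) holds with $q<1$ and that $x^*$ is a coincidence point. Then, for all $n\ge0$,*
$$\|\hat u_n-u^*\|\le q\Pi_nR,\qquad\|u_n-u^*\|\le\sqrt{1+p_nq}\;\Pi_nR.\tag{13}$$
*If (2) also holds, then $\|x_n-x^*\|\le\sqrt2\,\Pi_nR/(1-p)$.*

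*Proof* Define
$$W_n=\|y_n-u^*\|^2+p_nq\|d_n\|^2,$$
so that $W_0=R^2$. Fix $n$ and put $a=u_n-u^*$. By (6),
$$2\langle a,r_n\rangle\ge\nu\|a\|^2+\|r_n\|^2.$$
Since $d_{n+1}=\beta_ne_n-\gamma_nr_n$ and $1-\nu\gamma_n=\beta_n$, we obtain
$$\begin{aligned}
\|y_{n+1}-u^*\|^2&=\|a\|^2+2\beta_n\langle a,e_n\rangle-2\gamma_n\langle a,r_n\rangle+\|d_{n+1}\|^2\\
&\le\beta_n\|y_n-u^*\|^2-\beta_n\|e_n\|^2-\gamma_n\|r_n\|^2+\|d_{n+1}\|^2.
\end{aligned}$$
Adding $p_{n+1}q\|d_{n+1}\|^2$ and applying (8) gives $W_{n+1}\le\beta_nW_n$. As $\rho_0=q$, it follows that
$$W_n\le\beta_0\cdots\beta_{n-1}R^2=\frac q{\rho_n}\Pi_n^2R^2.$$

The point $\hat u_n$ is the value of $y_{n+1}$ for the choice $p_{n+1}=0$. Hence the same computation gives $\|\hat u_n-u^*\|^2\le q\rho_nW_n$, which proves the first estimate. For the second,
$$\|u_n-u^*\|^2\le\big(\|y_n-u^*\|+p_n\|d_n\|\big)^2\le\Big(1+\frac{p_n}q\Big)W_n\le(1+p_nq)\Pi_n^2R^2.$$
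The last assertion follows from Lemma 3.1. □

**Remark 4.1** Take all $m_n=1$, and put $T=I-G$ and $\rho=p\oplus q$. The algorithm becomes $x_1=x_0-r_0/(1+pq)$ and
$$x_{n+1}=x_n-\frac{1-p^2}{(1+pq)^2}\big(G(x_n)-K(x_n)\big)+\rho^2\big(T(x_n)-T(x_{n-1})\big).\tag{14}$$
This uses the same evaluations as the explicit iteration of Sect. 1, but it converges with rate $\rho<1$ for all $p,q<1$.

## 5 An alternating contraction method with optimal residual

We now allow $q=1$, which by (11) covers the monotone case $\sigma=0$. Fix the number $N$ of outer steps and put $p_{N+1}=0$. For $0\le n\le N$, let
$$B_n=\beta_n\cdots\beta_N,\qquad A_n=\sum_{j=n}^N\gamma_jB_{j+1},$$
where $B_{N+1}=1$. Since $\nu\gamma_jB_{j+1}=B_{j+1}-B_j$, we have
$$\nu A_n=1-B_n,\qquad B_0=q^2\Pi_N^2.\tag{15}$$

**Algorithm 5.1**

*Step 1:* Choose $x_0$, and put $y_0=G(x_0)$, $s_0=0$ and $n=0$.

*Step 2:* Evaluate $u_n$ and $r_n$. If $n=N$, return $x_N$. Otherwise put $\alpha_n=A_{n+1}/A_n$ and
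$$y_{n+1}=u_n+\alpha_n\big(\beta_ne_n-\gamma_n(r_n-s_n)\big),\qquad s_{n+1}=\alpha_ns_n+(1-\alpha_n)r_n.$$

*Step 3:* Increase $n$ by one, compute $x_n$ satisfying (12), and go to Step 2.

**Theorem 5.1** *Suppose that (3) holds with $q\le1$ and that $x^*$ is a coincidence point. Then*
$$\|G(x_N)-K(x_N)\|\le E_NR.$$

*Proof* Define
$$P_n(a,b)=\frac{B_n}{A_n}J(a,b)+q^2\|b\|^2,\qquad
\Psi_n=P_n(y_n-u_N,\,s_n-r_N)-\frac{B_n}{A_n^2}p_nq\|d_n\|^2.$$
We first prove that $\Psi_0\le\Psi_1\le\dots\le\Psi_N\le0$.

Fix $n\le N$. Omit the index $n$, mark the index $n+1$ by a prime, and put
$$w=r-s,\qquad h=\beta e-\gamma w,\qquad D=\|h\|^2-\beta\|e\|^2-\gamma\|w\|^2.$$
Lemma 2.2 gives
$$D=\gamma\big(-2\beta\langle e,w\rangle-\nu\beta\|e\|^2+(\gamma-1)\|w\|^2\big)\le\beta p_nq\|d\|^2-p_{n+1}q\|h\|^2.\tag{16}$$

Suppose that $n<N$. From $A=A'+\gamma B'$, $B=\beta B'$ and (15),
$$B'A-BA'=\gamma B'(\nu A'+B')=\gamma B'.$$
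Therefore $P'=P+\lambda J$ with $\lambda=\gamma B'/(AA')>0$. Consider the points
$$\zeta=(y-u,\,s-r)=(e,-w),\qquad\zeta'=(y'-u,\,s'-r)=\alpha(h,-w).$$
Let square brackets denote the symmetric bilinear form of a quadratic form. Then
$$\begin{aligned}
P[\zeta,(a,b)]&=\frac{\beta B'}A\big(\langle e+w,b\rangle-\langle w+\nu e,a\rangle\big)-q^2\langle w,b\rangle,\\
P'[\zeta',(a,b)]&=\frac{B'}A\big(\langle h+w,b\rangle-\langle w+\nu h,a\rangle\big)-q^2\alpha\langle w,b\rangle.
\end{aligned}$$
These two functionals coincide, because
$$w+\nu h=\beta(w+\nu e),\qquad\beta(e+w)-(h+w)=q^2\gamma w,\qquad\frac{\gamma B'}A=1-\alpha.$$
Hence $P(\zeta-z)+\lambda J(z)-P'(\zeta'-z)$ does not depend on $z\in\mathcal H\times\mathcal H$. Its value at $z=0$ is
$$\begin{aligned}
P'[\zeta',\zeta]-P[\zeta,\zeta']&=\lambda J[\zeta,\zeta']\\
&=-\lambda\alpha\big(\langle e,w+\nu h\rangle+\langle w,h+w\rangle\big)=\frac{\lambda\alpha}{\gamma}D=\frac{B'}{A^2}D.
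\end{aligned}$$
Take $z=(u_N-u,\,r_N-r)$, for which $J(z)\ge0$ by (6). Using (16), we get
$$P(\zeta-z)-P'(\zeta'-z)\le\frac B{A^2}p_nq\|d\|^2-\frac{B'}{A^2}p_{n+1}q\|h\|^2.$$
Since $h/A=d'/A'$, this is $\Psi_n\le\Psi_{n+1}$.

For $n=N$ we have $B=\beta$ and $A=\gamma$. Since $q^2\gamma-\beta=\gamma-1$, we have $P(e,-w)=D/\gamma^2$. So (16) gives $\Psi_N\le0$.

We conclude that $\Psi_0\le0$. By (15), this means
$$\Pi_N^2\,J(u_0-u_N,-r_N)+A_0\|r_N\|^2\le0.\tag{17}$$

Let $q<1$. Multiplying (17) by $\nu$ and using (7) and (15) gives
$$\|r_N\|\le\Pi_N\|\nu(u_0-u_N)+r_N\|.$$
By (6) and (7), $\|\nu(u_N-u^*)-r_N\|\le q\|r_N\|$. Hence $\|r_N\|\le\Pi_N(\nu R+q\|r_N\|)$, which is the assertion.

Let $q=1$. By (17) and (6),
$$A_0\|r_N\|^2\le2\langle u_0-u_N,r_N\rangle+\|r_N\|^2\le2\langle u_0-u^*,r_N\rangle,$$
so $\|r_N\|\le2R/A_0$. Finally, $\gamma_j=\frac1{1+p_{j+1}}-\frac{p_j}{1+p_j}$, and therefore $A_0=1+\sum_{j=1}^N\frac{1-p_j}{1+p_j}$. □

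**Remark 5.1** Estimate (13) and Theorem 5.1 use only (3) and (12), so the domain of $G$ and $K$ may be any set. For example, take the graph of a maximal monotone operator with a zero $x^*$, and let $G(x,v)=x+v$ and $K(x,v)=x-v$. Algorithm 5.1 is then an inexact accelerated proximal point method. With any fixed relative tolerance $p_n=p<1$, it gives
$$\|v_N\|\le\frac{\|x_0+v_0-x^*\|}{1+N(1-p)/(1+p)}.$$

## 6 Matching lower bounds

A *deterministic method* is given $p$, $q$ and $x_0$, and makes a bounded number of calls. The point and the type of each call, the decision to stop, and the output are arbitrary functions of the earlier answers. We assume that at least one call is outer, since an unused one can always be added.

**Theorem 6.1** *Let $\dim\mathcal H=\infty$, $0\le p<1$ and $0<q\le1$, and fix a deterministic method. For each statement below there are affine $G,K$ satisfying (2) and (3), with a unique coincidence point and $R>0$, for which it holds. Here $\Pi_n$ and $E_n$ refer to the schedule that the method uses on this pair.*

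*(i) If $q<1$, the output $\hat z$ satisfies $\|\hat z-u^*\|\ge q\Pi_nR$ and $\|G(\hat z)-u^*\|\ge q\Pi_nR$.*

*(ii) The point $x$ of the last outer call satisfies $\|G(x)-K(x)\|\ge E_nR$.*

*Proof* By translation, assume $x_0=0$. We first specify the answers and then construct pairs that produce them.

*The answers.* Before the first outer call, answer $G(x)=x$. Give the first outer call the time $t=0$ and the later calls the times $1,2,\dots,\bar t$. On receiving the query at time $t$, choose a unit vector $v_t$ orthogonal to $v_0,\dots,v_{t-1}$ and to all queries so far, including the present one. Put
$$a_0=v_0,\qquad a_t=pa_{t-1}+\sqrt{1-p^2}\,v_t,\qquad V_t=\operatorname{span}\{a_i:i<t\}.$$
Then $\langle a_s,a_t\rangle=p^{|s-t|}$. So $Sa_i=a_{i+1}$ defines an isometry on $V_t$, which is known at time $t$. To the query $x$ at time $t$, answer
$$G(x)=x-pSP_{V_t}x.$$

Let $t_j$ be the time of outer call $j$, and put $z_j=a_{t_j}$. Then $\langle z_{j-1},z_j\rangle=p_j$. For $j\ge1$, put
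$$\varphi_j=\frac{z_{j-1}-p_jz_j}{\sqrt{1-p_j^2}},\qquad\psi_j=\frac{z_j-p_jz_{j-1}}{\sqrt{1-p_j^2}}.$$
At outer call $j$, also answer
$$K(x)=z_0+q\sum_{i=1}^j\langle G(x),\varphi_i\rangle\psi_i.\tag{18}$$
When the method has stopped, choose a unit vector $v_*$ orthogonal to all $v_t$, all queries and the output.

*The pairs.* Extend $S$ by zero on $V_{\bar t}^\perp$ and set $G=I-pS$. Then (2) holds and $G(0)=0$, so $R=\|u^*\|$. A query $x$ at time $t$ is the sum of a vector in $V_t$ and a vector orthogonal to every $a_i$. Queries before time $0$ are orthogonal to every $a_i$. Thus $G$ reproduces the answers. Moreover, $\langle a_i-pa_{i+1},a_s\rangle=0$ for $i<s$. Hence the query $x$ of outer call $j$ satisfies
$$G(x)\perp z_j,\dots,z_n,v_*.\tag{19}$$

We have $\varphi_j\perp z_i$ for $i\ge j$, and $\psi_j\perp z_i$ for $i<j$. Therefore $(\varphi_1,\dots,\varphi_n,z_n)$ and $(z_0,\psi_1,\dots,\psi_n)$ are orthonormal bases of $Z=\operatorname{span}\{z_0,\dots,z_n\}$. Define $K=z_0+qQG$, where
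$$Qu=\sum_{i=1}^n\langle u,\varphi_i\rangle\psi_i+
\begin{cases}\langle u,\sqrt\nu\,z_n+qv_*\rangle v_*&\text{for (i)},\\-\langle u,z_n\rangle z_0&\text{for (ii)}.\end{cases}$$
In both cases $Q$ is a partial isometry, so (3) holds. By (19), $K$ reproduces the answers (18).

*An auxiliary vector.* Let $\bar u\in Z$ be determined by $\langle\bar u,z_j\rangle=\Pi_j$ for $0\le j\le n$. The identity $\rho_j-p_j=q(1-p_j\rho_j)$ gives
$$\langle\bar u,\psi_j\rangle=q\langle\bar u,\varphi_j\rangle.\tag{20}$$
Put $\Sigma=\sum_j\langle\bar u,\varphi_j\rangle^2$. Expanding in the two bases yields
$$\|\bar u\|^2=\Sigma+\Pi_n^2=1+q^2\Sigma.$$
For $q<1$, it follows that $\|\bar u\|^2=(1-q^2\Pi_n^2)/\nu$. For $q=1$, direct computation gives $\langle\bar u,\varphi_j\rangle^2=(1-p_j)/(1+p_j)$. In both cases,
$$E_n=\frac{\Pi_n(1+q\Pi_n)}{\|\bar u\|^2}.\tag{21}$$

*Statement (i).* By (20), the vector
$$u^*=\bar u+\frac{q\Pi_n}{\sqrt\nu}v_*$$
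solves $u=z_0+qQu$. The solution is unique because $q<1$. We have $R^2=\|u^*\|^2=1/\nu$, so $\langle u^*,v_*\rangle=q\Pi_nR$. Both $\hat z$ and $G(\hat z)$ are orthogonal to $v_*$, and (i) follows.

*Statement (ii).* By (20), $qQ\bar u=\bar u-(1+q\Pi_n)z_0$. Hence $u^*=\bar u/(1+q\Pi_n)$ solves $u=z_0+qQu$.

Uniqueness is clear for $q<1$. For $q=1$, suppose that $u=Qu$. Then $u\in Z$ and $\langle u,\psi_j\rangle=\langle u,\varphi_j\rangle$, so the numbers $\langle u,z_j\rangle$ are all equal. Also $\langle u,z_0\rangle=-\langle u,z_n\rangle$, and thus $u=0$.

Let $\ell\in Z$ be determined by $\langle\ell,z_j\rangle=\Pi_n/\Pi_j$. Repeating the computation for $\bar u$ with the indices reversed gives $\langle\ell,\varphi_j\rangle=q\langle\ell,\psi_j\rangle$ and $\|\ell\|=\|\bar u\|$. Consequently,
$$\ell-qQ^*\ell=(1+q\Pi_n)z_n.$$
At the last outer call, (19) now gives
$$\langle G(x)-K(x),\ell\rangle=\langle G(x),\ell-qQ^*\ell\rangle-\langle z_0,\ell\rangle=-\Pi_n.$$
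By (21), $\|G(x)-K(x)\|\ge\Pi_n/\|\bar u\|=E_nR$. □

We can now determine the best lengths of the inner loops.

**Corollary 6.1** *Let $\dim\mathcal H=\infty$ and $0<p<1$. Allow at most $k+1$ calls, of which at most $n+1$ are outer, where $k\ge n\ge1$. On solvable problems satisfying (2) and (3), the smallest worst-case values of $\|\hat u-u^*\|/R$ (for $q<1$) and of $\|G(x)-K(x)\|/R$ (at the last outer call) among deterministic methods are $q\Pi_n$ and $E_n$, evaluated at a schedule with*
$$m_1+\dots+m_n=k,\qquad m_j\in\{\lfloor k/n\rfloor,\lceil k/n\rceil\}.$$

*Proof* For real $m\ge0$, put $\chi(m)=-\ln(p^m\oplus q)$ if $q<1$, and $\chi(m)=(1-p^m)/(1+p^m)$ if $q=1$. In both cases $\chi(0)=0$, and $\chi'(m)$ is a positive constant multiple of
$$\big(1+q^2+q(p^m+p^{-m})\big)^{-1}.$$
So $\chi$ is increasing and concave. The bounds in question are decreasing functions of $\sum_j\chi(m_j)$. If shorter schedules are padded with zeros, concavity shows that this sum is largest for the stated schedule. Theorems 4.1, 5.1 and 6.1 complete the proof. □

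In particular, if all calls cost the same, one inner step per outer step is optimal.

## 7 The complexity of general variational inequalities

The pair (10) gives contraction coefficients that depend on the squares of the condition numbers. Nesting our two algorithms removes the squares. A *halving procedure* for a mapping $U$ takes $x,y\in\mathcal H$ and returns $x'$ with $\|U(x')-y\|\le\frac12\|U(x)-y\|$.

**Lemma 7.1** *Let $U:\mathcal H\to\mathcal H$ be bijective and have a halving procedure. Suppose that $\|\Delta U-\Delta V\|\le\theta\|\Delta U\|$ with $\theta<1$, and put $N=\lceil12/(1-\theta)\rceil$. Then $V$ is bijective and has a halving procedure that uses $N$ halvings for $U$ and $N+1$ evaluations of $U$ and $V$.*

*Proof* Given $y$, put $G=U$ and $K=U-V+y$. By Lemma 3.1, the equation $V(x)=y$ has a unique solution. For any starting point, $R\le\|r_0\|+\theta R$. Run Algorithm 5.1 with $q=1$ and $p_1=\dots=p_N=\frac12$. Theorem 5.1 gives
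$$\|r_N\|\le\frac{6R}N\le\frac{6\|r_0\|}{N(1-\theta)}\le\frac12\|r_0\|.\qquad\square$$

**Theorem 7.1** *Let $g$ be $\eta$-strongly monotone and $L$-Lipschitz, and let (9) hold with $\sigma>0$. Put $\kappa=L/\eta$ and $\kappa'=M/\sigma$. Then (1) has a unique solution $x^*$. For $0<\varepsilon<1$, consider the task of finding $x$ with*
$$\|g(x)-g(x^*)\|\le\varepsilon\|g(x_0)-g(x^*)\|.$$

*(i) It can be done with $O(\kappa\kappa'\ln(2/\varepsilon))$ evaluations of $g$, and $O(\kappa'\ln(2/\varepsilon))$ evaluations of $F$ and $P_C$. The implied constants are absolute.*

*(ii) Let $\dim\mathcal H=\infty$ and $\varepsilon<\bar q:=(\kappa'-1)/(\kappa'+1)$. Even for $C=\mathcal H$, every deterministic method needs, in the worst case, at least*
$$\frac{\kappa\kappa'-1}2\ln\frac{\bar q}\varepsilon$$
*evaluations of $g$ and $F$ together, and at least $\frac{\kappa'-1}2\ln\frac1\varepsilon$ evaluations of $F$.*

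*Proof* (i) Put $U=I+g/(2L)$. It satisfies (2) with $p=\frac12$, so it is bijective and one step of (4) is a halving procedure. Put $V=g/L$. The computation for (11), applied to $I$ and $g$, gives
$$\|\Delta U-\Delta V\|\le\theta\|\Delta U\|,\qquad\theta^2=\frac{5\kappa-4}{5\kappa+4},\qquad1-\theta\ge\frac{1-\theta^2}2\ge\frac4{9\kappa}.$$
By Lemma 7.1, $g$ is bijective and has a halving procedure using $O(\kappa)$ evaluations.

Next let $G,K$ be as in (11) with $\mu=1/(2M)$. Then $\|\Delta g-\Delta G\|\le\frac12\|\Delta g\|$. By Lemma 7.1 again, $G$ is bijective and has a halving procedure using $O(\kappa)$ evaluations of $g$ and $O(1)$ evaluations of $F$. As above, $1-q\ge4/(9\kappa')$. Existence and uniqueness now follow from Lemma 3.1.

Finally, run Algorithm 4.1 with $p_n=\frac12$ for $n\ge1$. Its rate $\rho=\frac12\oplus q$ satisfies
$$1-\rho=\frac{1-q}{2+q}\ge\frac4{27\kappa'}.$$
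Since $\frac12\|\Delta g\|\le\|\Delta G\|\le\frac32\|\Delta g\|$, estimate (13) gives
$$\|g(x_n)-g(x^*)\|\le3\sqrt2\,\rho^n\|g(x_0)-g(x^*)\|.$$
Thus $O(\kappa'\ln(2/\varepsilon))$ outer steps suffice.

(ii) Take $p=(\kappa-1)/(\kappa+1)$ and $q=\bar q$. For any pair satisfying (2) and (3), the operators
$$g=\frac L{1+p}\,G,\qquad F=\frac{LM}{(1+p)(1+q)}\,(G-K)$$
satisfy the hypotheses of the theorem, and $\mathrm{GVI}(\mathcal H,F,g)$ is the coincidence equation. An inner call supplies $g(x)$, and an outer call supplies $F(x)$. By Theorem 6.1(i), success requires $q\Pi_n\le\varepsilon$.

We have $p\oplus q=(\kappa\kappa'-1)/(\kappa\kappa'+1)$. Also $p^m\oplus q\ge(p\oplus q)^m$ for $m\ge1$, by the concavity of $\chi$ if $p>0$ and trivially if $p=0$. Together with $\rho_j\ge q$, this gives
$$\varepsilon\ge q\Big(\frac{\kappa\kappa'-1}{\kappa\kappa'+1}\Big)^{m_1+\dots+m_n},\qquad\varepsilon\ge q^{n+1}.$$
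Both claims follow from $\ln\frac{s+1}{s-1}\le\frac2{s-1}$ for $s>1$. □

**Remark 7.1** Consider the inverse variational inequality of [7], where $F=I$ and $g=f$ is $\eta$-strongly monotone and $L$-Lipschitz. Take the pair (11) with $\mu=2L$ and divide it by $2L$. By the first step of the proof above, it satisfies (2) and (3) with $p=\frac12$ and $q=\theta$.

Iteration (14) therefore uses one value of $f$ and one projection per step, and has rate at most $1-4/(27\kappa)$. The rate guaranteed in [7, Theorem 4.2] is at best $1-1/(2\kappa^4)$ per outer step.

We do not claim the order $\kappa$ as new for this special case, since Tseng's method [15] attains it on the equivalent monotone inclusion. Our lower bounds treat $F$ as unknown and make no assertion about the subclass $F=I$.

## 8 Concluding remarks

For coincidence equations satisfying (2) and (3), we have found the exact deterministic worst-case error and residual for every schedule of inner and outer steps. The two contraction coefficients combine by the rule $p\oplus q=(p+q)/(1+pq)$. Equivalently, the condition numbers $(1+p)/(1-p)$ and $(1+q)/(1-q)$ multiply. Nonlinear problems in this class are no harder than affine ones, and the optimal methods need neither a smallness condition on $p+q$ nor inner loops of growing length.

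The lower bounds are proved for deterministic methods in infinite dimensions. For three or more nested contractions, Lemma 7.1 loses a constant factor at each level, and we do not know the exact rate.
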